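# Locally Private Online Quantile Regression: A Second-Moment Proof of the Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Polyak–Ruppert representation and central limit theorem of Liu and Hu for locally private online quantile regression, under their assumptions. The argument follows the estimation error divided by the step size. Its squared norm obeys a scalar inequality that is solved by a geometric series, and its increments telescope to the required linear representation. Taking the maximum in the same inequality, in place of the expectation, gives their functional limit theorem and self-normalized inference. The proof uses no matrix products, almost-sure convergence, stopping times, higher moments, or martingale central limit theorem. It also gives explicit remainder bounds and extends to inputs with only a finite variance.

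## 1 Introduction

Quantile regression (QR) fits a linear predictor by minimizing the check loss (Koenker and Bassett, 1978). When records arrive one at a time, the fit can be computed by taking stochastic subgradient steps and averaging the iterates (Ruppert, 1988; Polyak and Juditsky, 1992).

Under local differential privacy, each record is randomized by its owner, so the server cannot evaluate the subgradient. Liu and Hu (2026) designed a finite-alphabet channel whose output can be decoded into an unbiased substitute. Their main result, Theorem 2 of that paper, shows that the resulting projected and averaged estimator is asymptotically linear and normal. Their Theorems 1 and 3 give consistency and a functional central limit theorem (CLT).

Proofs of such results are usually long. Solving the linearized recursion produces products of time-varying matrices, and the projection disturbs that recursion. For the functional CLT, one must also bound the maximum of a remainder that is not a martingale. This raises three questions.

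> Can the linear representation be proved from a mean-square bound alone?
>
> Can the projection be handled without showing that it eventually stops acting?
>
> Can the functional CLT be obtained without a second stability argument?

All three answers are yes. Let $\beta_k$ be the iterate, $\beta^\star$ the target, and $\eta_k$ the step size, and put $U_k=(\beta_k-\beta^\star)/\eta_k$. Up to a fixed horizon $n$, the square of $U_k$ satisfies
$$
\|U_k\|^2\le \frac K\theta+\sum_{i=1}^k(1-\theta)^{k-i}\nu_i ,
$$
where $K$ is a constant, $\theta$ is proportional to $\eta_n$, and the $\nu_i$ are scalar martingale differences. This is the only stability estimate that we need.

Our contributions are as follows.

1. We derive consistency, the linear representation, and the CLT from the expectation of this inequality and one telescoping sum. The remainder is measured in $L^1$, so second moments control both the nonlinearity and the projection.
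2. We derive the functional CLT from the maximum of the same inequality. The geometric weights are scalar and monotone, so Doob's inequality suffices.
3. We obtain explicit remainder rates, show that the rank conditions for self-normalized inference hold automatically, and cover unbounded inputs with finite variance.

We now describe the earlier proofs and what we borrow from them.

**Matrix-product arguments.** Polyak and Juditsky (1992) prove almost-sure convergence, localize, and compare with a linear recursion solved by matrix products. Chewi (2026, Section 12.3) gives a recent exposition of the averaging theorem. We take from Polyak and Juditsky the splitting of the noise into its value at the target and a small martingale correction.

**Summation by parts.** Dividing the recursion by the step size and summing is an established alternative (Pelletier, 2000; Bach and Moulines, 2011; Cardot, Cénac and Zitt, 2013), and our telescoping identity is that device. The closest work is Godichon-Baggioni and Portier (2017), on a projected algorithm for fitting spheres. They establish almost-sure convergence, higher-moment bounds for the iterates, and a CLT under twelve moments. Our Chebyshev bound on the probability of a projection is the lowest-order case of a bound in their Theorem 4.2. The mean-square rate $O(\eta_n)$ and the one-step expansion behind it are classical (Chung, 1954; Nemirovski et al., 2009).

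**Functional limits and self-normalization.** Self-normalized inference comes from time-series analysis (Kiefer, Vogelsang and Bunzel, 2000; Shao, 2010). Functional CLTs for averaged iterates appear in Zhu and Dong (2021), Lee et al. (2022), and Li, Liang and Zhang (2023, 2026). These proofs control sums whose matrix weights depend on the endpoint of summation. Our replacement for that step, inequality (B.2), is the part of the argument that we have not seen elsewhere.

| Proof | Conclusion | Main intermediate results |
|---|---|---|
| Polyak and Juditsky (1992) | CLT | Almost-sure convergence, localization, matrix-product lemma, martingale CLT |
| Godichon-Baggioni and Portier (2017) | CLT with projection | Almost-sure convergence, second and higher moments of the iterates, summation by parts |
| Lee et al. (2022) | Functional CLT | The Polyak–Juditsky proof, plus high moments of the weighted remainder |
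| Li, Liang and Zhang (2023) | Functional CLT | Assumed path stability, matrix weights, a separate uniform remainder lemma |
| This paper | Both, with projection | One scalar inequality and one telescoping sum |

*Table 1: Routes to limit theorems for averaged iterates. Some earlier results allow unbounded domains or Markov noise, which the present problem does not require.*

Liu and Hu defer their proofs to a supplementary document that was not available to us. Table 1 therefore compares with proofs of the corresponding stochastic-approximation results.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the functional result and the extension.

## 2 Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

The model and algorithm are those of Liu and Hu (2026). Put $d=p+1$. The records $\mathcal O_i=(X_i,Y_i)$ are i.i.d. copies of $\mathcal O=(X,Y)$, with $X\in\{1\}\times[-1,1]^p$. Fix $\tau\in(0,1)$ and a compact convex set $\mathcal B\subset\mathbb R^d$. The target $\beta^\star$ minimizes $M(\beta)=\mathbb E\rho_\tau(Y-X^\top\beta)$ over $\mathcal B$, where $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$. Write
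$$
g_\beta(\mathcal O)=X\{\mathbf 1(Y\le X^\top\beta)-\tau\},\qquad m(\beta)=\mathbb E g_\beta(\mathcal O).
$$

### 2.2 The Coordinate-Quantized Mechanism

Fix integers $q\ge2$ and $1\le s\le d$, and a privacy budget $\varepsilon>0$. The channel $\mathsf{CQ}_X(q,s)$ processes $g=g_\beta(\mathcal O)$ in four steps.

1. A block $B\subset\{0,\dots,p\}$ of size $s$ is drawn uniformly.
2. The coordinates in $B$ are rounded without bias to a point $v$ of a finite set $\mathcal V_B$. If $0\in B$, then $g_0$ is kept, and each selected slope ratio $g_j/g_0$ is rounded on $[-1,1]$ and multiplied back by $g_0$. Otherwise each selected $g_j$ is rounded on the symmetric interval of radius $\max(\tau,1-\tau)$. Rounding is to an adjacent point of the uniform $q$-point grid.
3. With probability $\kappa_B=(e^\varepsilon-1)/(e^\varepsilon+|\mathcal V_B|-1)$, the report is $\widetilde v=v$. Otherwise $\widetilde v$ is uniform on $\mathcal V_B$.
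4. The decoded vector equals $(d/s)\{\bar v_B+(\widetilde v-\bar v_B)/\kappa_B\}$ on $B$ and zero elsewhere, where $\bar v_B$ is the mean of $\mathcal V_B$.

A public relabeling of the alphabet is undone by the decoder, so we omit it. Each user has independent random seeds for these steps. Using the same seeds at every query point defines i.i.d. random functions $\beta\mapsto\widetilde g_i(\beta)$. With $\Pi_{\mathcal B}$ denoting Euclidean projection, the estimator is
$$
\beta_i=\Pi_{\mathcal B}\{\beta_{i-1}-\eta_i\widetilde g_i(\beta_{i-1})\},\qquad
\bar\beta_n=\frac1n\sum_{i=1}^n\beta_i. \tag{1}
$$

## 3 Asymptotic Properties

### 3.1 Assumptions and Main Results

We restate Conditions 1–3 of Liu and Hu. Throughout, $C$ denotes a finite constant that may change between occurrences and does not depend on time indices or on $\beta_0$.

**Condition 1 (Population regularity).** The dimension is fixed. The risk $M$ is finite on $\mathcal B$, and its unique minimizer $\beta^\star$ is an interior point. For each $\delta>0$,
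$$
\inf_{\beta\in\mathcal B:\ \|\beta-\beta^\star\|\ge\delta}(\beta-\beta^\star)^\top m(\beta)>0 .
$$
There are $r,L>0$ such that, within distance $r$ of $X^\top\beta^\star$, the conditional law of $Y$ has a density $f(\cdot\mid X)$ that is bounded by $L$ and $L$-Lipschitz. The matrix $H=\mathbb E\{f(X^\top\beta^\star\mid X)XX^\top\}$ is positive definite.

**Condition 2 (Decoded channel).** The design $(q,s,\varepsilon)$ is fixed. For a constant $G$ and all $\beta\in\mathcal B$,
$$
\|\widetilde g_i(\beta)\|\le G,\qquad \mathbb E\{\widetilde g_i(\beta)\mid\mathcal O_i\}=g_\beta(\mathcal O_i).
$$
For $\beta,\beta'$ near $\beta^\star$, we have $\mathbb E\|\widetilde g_i(\beta)-\widetilde g_i(\beta')\|^2\le C\|\beta-\beta'\|$.

**Condition 3 (Step sizes).** The recursion starts at a public point $\beta_0\in\mathcal B$ and uses $\eta_i=\eta_0i^{-\gamma}$, where $\eta_0>0$ and $1/2<\gamma<1$.

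As Liu and Hu note, Condition 2 follows from the construction. The decoded vector takes finitely many values. It is unbiased because the rounding is unbiased, $\mathbb E(\widetilde v\mid v,B,\mathcal O)=\kappa_Bv+(1-\kappa_B)\bar v_B$, and each coordinate is selected with probability $s/d$. The inputs at $\beta$ and $\beta'$ differ only if $Y$ lies between $X^\top\beta$ and $X^\top\beta'$. Near $\beta^\star$, this has probability at most $L\sqrt d\,\|\beta-\beta'\|$.

Define
$$
\xi_i^\star=\widetilde g_i(\beta^\star),\qquad
\Omega_\varepsilon=\operatorname{Var}(\xi_1^\star),\qquad
R_n=nH(\bar\beta_n-\beta^\star)+\sum_{i=1}^n\xi_i^\star .
$$
Theorems 1–3 below contain the theorems of Liu and Hu with the same numbers.

**Theorem 1 (Consistency).** *Under Conditions 1–3, both $\mathbb E\|\beta_n-\beta^\star\|^2$ and $\mathbb E\|\bar\beta_n-\beta^\star\|^2$ are at most $Cn^{-\gamma}$. In particular, $\beta_n$ and $\bar\beta_n$ converge to $\beta^\star$ in probability.*

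**Theorem 2 (Polyak–Ruppert representation and CLT).** *Under Conditions 1–3, the $\xi_i^\star$ are centered and*
$$
\mathbb E\|R_n\|\le C\big(n^{\gamma/2}+n^{1/2-\gamma/4}+n^{1-\gamma}\big)=o(\sqrt n). \tag{2}
$$
*Consequently,*
$$
\bar\beta_n-\beta^\star=-H^{-1}\frac1n\sum_{i=1}^n\xi_i^\star+o_p(n^{-1/2}),\qquad
\sqrt n(\bar\beta_n-\beta^\star)\Rightarrow N(0,H^{-1}\Omega_\varepsilon H^{-1}). \tag{3}
$$

The three exponents in (2) agree at $\gamma=2/3$. For that choice, the remainder in (3) is $O(n^{-2/3})$ in $L^1$.

### 3.2 Online Inference

Let $\mathbb W_k$ be standard $k$-dimensional Brownian motion and let $\mathbb B_k(t)=\mathbb W_k(t)-t\mathbb W_k(1)$. Put
$$
J_k=\int_0^1\mathbb B_k(t)\mathbb B_k(t)^\top dt,\qquad
\widehat V_n=\frac1{n^2}\sum_{\ell=1}^n\ell^2(\bar\beta_\ell-\bar\beta_n)(\bar\beta_\ell-\bar\beta_n)^\top .
$$

**Theorem 3 (Functional CLT and self-normalization).** *Under Conditions 1–3,*
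$$
\mathbb E\max_{k\le n}\|R_k\|\le C\big(n^{(1+\gamma)/4}+n^{1-\gamma}\big)=o(\sqrt n), \tag{4}
$$
*and, in $D[0,1]^d$,*
$$
Z_n(t):=\frac1{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}(\beta_i-\beta^\star)\ \Rightarrow\ -H^{-1}\Omega_\varepsilon^{1/2}\mathbb W_d(t). \tag{5}
$$
*The matrix $\Omega_\varepsilon$ is positive definite, and $\widehat V_n$ is invertible with probability tending to one. For every fixed $a\ne0$,*
$$
\frac{\sqrt n\,a^\top(\bar\beta_n-\beta^\star)}{(a^\top\widehat V_na)^{1/2}}\Rightarrow\mathcal T:=\frac{\mathbb W_1(1)}{J_1^{1/2}},
$$
$$
n(\bar\beta_n-\beta^\star)^\top\widehat V_n^{-1}(\bar\beta_n-\beta^\star)\Rightarrow\mathcal Q:=\mathbb W_d(1)^\top J_d^{-1}\mathbb W_d(1).
$$
*Let $c_{\mathcal T}$ and $c_{\mathcal Q}$ be the $(1-\alpha)$-quantiles of $|\mathcal T|$ and $\mathcal Q$. The interval $a^\top\bar\beta_n\pm c_{\mathcal T}(a^\top\widehat V_na/n)^{1/2}$ and the ellipsoid $\{\beta:n(\bar\beta_n-\beta)^\top\widehat V_n^{-1}(\bar\beta_n-\beta)\le c_{\mathcal Q}\}$ cover $a^\top\beta^\star$ and $\beta^\star$, respectively, with probability tending to $1-\alpha$.*

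The rank assumptions in Condition 4 of Liu and Hu are therefore not needed for this theorem.

### 3.3 Unbounded Inputs and Stabilized Step Sizes

The experiments of Liu and Hu use a shifted step-size rule and include a baseline that adds Laplace noise to $g_\beta(\mathcal O)$. The same proof covers both.

**Corollary 1.** *Assume Condition 1. Let the $\widetilde g_i$ be any jointly measurable i.i.d. input functions satisfying Condition 2, with boundedness weakened to $\sup_{\beta\in\mathcal B}\mathbb E\|\widetilde g_i(\beta)\|^2\le G^2$. In Condition 3, allow $\eta_i=\eta_0/(i^\gamma+c)$ for a fixed $c\ge0$. Then Theorems 1–3 hold, with (4) replaced by $\max_{k\le n}\|R_k\|=o_p(\sqrt n)$.*

## 4 Concluding Remarks

The limit theory of this estimator follows from one inequality for the square of the rescaled error and one identity for its increments. The privacy mechanism enters only through Condition 2.

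The argument relies on the bound $(\beta-\beta^\star)^\top m(\beta)\ge\mu\|\beta-\beta^\star\|^2$ over the whole parameter set. Compactness provides it here. It fails on $\mathbb R^d$, because the QR mean field is bounded, so the unprojected algorithm would need a further argument.

## Appendix A: Proofs of Theorems 1 and 2

The only limit theorem used in this appendix is the classical CLT: for centered i.i.d. vectors with finite covariance $\Omega$, the sum of $n$ terms divided by $\sqrt n$ converges in law to $N(0,\Omega)$.

### A.1 The Mean Field

**Lemma 1.** *There is $\mu\in(0,1/\eta_1)$ such that, for all $\beta=\beta^\star+u\in\mathcal B$,*
$$
\|m(\beta)-Hu\|\le C\|u\|^2,\qquad
u^\top m(\beta)\ge\mu\|u\|^2,\qquad
\mathbb E\|\widetilde g_i(\beta)-\xi_i^\star\|^2\le C\|u\| .
$$
*In particular, $\mathbb E\xi_i^\star=m(\beta^\star)=0$.*

*Proof.* For $\|u\|<r/\sqrt d$, the Lipschitz bound on the density gives
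$$
m(\beta)-m(\beta^\star)-Hu
=\mathbb E\Big[X\int_0^{X^\top u}\{f(X^\top\beta^\star+t\mid X)-f(X^\top\beta^\star\mid X)\}\,dt\Big]=O(\|u\|^2).
$$
Take $u=-t\,m(\beta^\star)$ with $t\downarrow0$. Then $0\le u^\top m(\beta)=-t\|m(\beta^\star)\|^2+O(t^2)$, so $m(\beta^\star)=0$.

All three bounds now hold on some ball $\|u\|<\delta$, the second because $H$ is positive definite and the third by Condition 2. On the rest of $\mathcal B$ we have $\delta\le\|u\|\le\operatorname{diam}\mathcal B$. There the first and third left-hand sides are bounded, and the second is bounded away from zero by Condition 1. Increasing $C$ and decreasing $\mu$ finishes the proof. ∎

### A.2 The Scalar Inequality

Put $w_0=0$ and $w_i=1/\eta_i$ for $i\ge1$. Since $(1-1/i)^\gamma\ge1-1/i$,
$$
w_i\asymp i^\gamma,\qquad 0\le w_i-w_{i-1}\le w_i/i. \tag{A.1}
$$
We use no other property of the step sizes. Write
$$
\Delta_i=\beta_i-\beta^\star,\qquad U_i=w_i\Delta_i,\qquad
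h_i=\widetilde g_i(\beta_{i-1}),\qquad \xi_i=h_i-m(\beta_{i-1}),\qquad
\nu_i=-2w_i\Delta_{i-1}^\top\xi_i .
$$
Let $\mathcal F_i$ be generated by the records and seeds of the first $i$ users. The function $\widetilde g_i$ is independent of $\mathcal F_{i-1}$. Hence $\xi_i$, $\xi_i^\star$ and $\nu_i$ are martingale differences for this filtration.

**Lemma 2.** *There is a constant $K$ such that, for all $1\le k\le n$ and with $\theta=\mu\eta_n$,*
$$
\|U_k\|^2\le\frac K\theta+\sum_{i=1}^k(1-\theta)^{k-i}\nu_i . \tag{A.2}
$$

*Proof.* Projection onto $\mathcal B$ does not increase the distance to $\beta^\star$. By (1) and Lemma 1,
$$
\|U_i\|^2\le\|w_i\Delta_{i-1}-h_i\|^2\le(w_i^2-2\mu w_i)\|\Delta_{i-1}\|^2+\|h_i\|^2+\nu_i .
$$
For large $i$, (A.1) gives $w_i^2-w_{i-1}^2\le2w_i^2/i\le\mu w_i$. For such $i\le n$,
$$
w_i^2-2\mu w_i\le w_{i-1}^2-\mu w_i\le(1-\theta)w_{i-1}^2 ,
$$
where the last step uses $w_{i-1}^2\le w_iw_n$. For the finitely many remaining $i$, the quantity $w_i^2\|\Delta_{i-1}\|^2$ is bounded because $\mathcal B$ is compact. Since $\|h_i\|\le G$, there is a $K$ independent of $n$ with
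$$
\|U_i\|^2\le(1-\theta)\|U_{i-1}\|^2+K+\nu_i,\qquad 1\le i\le n .
$$
Iterate from $U_0=0$ and sum the geometric series. ∎

*Proof of Theorem 1.* Taking expectations in (A.2) at $k=n$ gives $\mathbb E\|U_n\|^2\le Kw_n/\mu$. Thus
$$
\mathbb E\|U_n\|^2\le Cn^\gamma,\qquad \mathbb E\|\Delta_n\|^2\le C(n+1)^{-\gamma}, \tag{A.3}
$$
and the second bound also holds at $n=0$ by compactness. By convexity, $\mathbb E\|\bar\beta_n-\beta^\star\|^2\le n^{-1}\sum_{i\le n}\mathbb E\|\Delta_i\|^2\le Cn^{-\gamma}$. ∎

### A.3 The Telescoping Sum

*Proof of Theorem 2.* Let $z_i=\beta_{i-1}-\eta_ih_i$ be the point before projection, and let $P_i=w_i(\beta_i-z_i)$. Then
$$
U_i-U_{i-1}=(w_i-w_{i-1})\Delta_{i-1}-m(\beta_{i-1})-\xi_i+P_i .
$$
Add $H\Delta_i+\xi_i^\star$ to both sides and sum over $i\le k$. This gives
$$
R_k=-U_k+\sum_{i=1}^k(\xi_i^\star-\xi_i)+\sum_{i=1}^ke_i, \tag{A.4}
$$
where
$$
e_i=(w_i-w_{i-1})\Delta_{i-1}+\{H\Delta_i-m(\beta_{i-1})\}+P_i .
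$$
We bound the three terms of (A.4) at $k=n$.

*The boundary term.* By (A.3), $\mathbb E\|U_n\|\le Cn^{\gamma/2}$.

*The martingale.* The vector $\xi_i-\xi_i^\star$ is $h_i-\xi_i^\star$ minus its conditional mean. Lemma 1 and (A.3) therefore give
$$
\mathbb E\|\xi_i-\xi_i^\star\|^2\le\mathbb E\|h_i-\xi_i^\star\|^2\le C\,\mathbb E\|\Delta_{i-1}\|\le Ci^{-\gamma/2}. \tag{A.5}
$$
Martingale differences are orthogonal, so their sum has $L^2$ norm at most $Cn^{1/2-\gamma/4}$.

*The errors $e_i$.* By (A.1) and (A.3), the first part of $e_i$ has expected norm at most $Ci^{\gamma/2-1}$. By Lemma 1 and $\|\Delta_i-\Delta_{i-1}\|\le\eta_i\|h_i\|$, the second part has norm at most $C(\|\Delta_{i-1}\|^2+\eta_i\|h_i\|)$. Its expected norm is thus at most $Ci^{-\gamma}$.

For the third part, choose $r_0>0$ so that $\mathcal B$ contains the closed ball of radius $r_0$ about $\beta^\star$. Then $P_i=0$ unless $\|z_i-\beta^\star\|>r_0$. Also $\|P_i\|\le w_i\|\beta_{i-1}-z_i\|=\|h_i\|$, because $\beta_i$ is the point of $\mathcal B$ nearest to $z_i$. Chebyshev's inequality gives
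$$
\mathbb E\|P_i\|\le Gr_0^{-2}\,\mathbb E\|\Delta_{i-1}-\eta_ih_i\|^2\le Ci^{-\gamma}.
$$
Summing the three parts,
$$
\sum_{i=1}^n\mathbb E\|e_i\|\le C\big(n^{\gamma/2}+n^{1-\gamma}\big). \tag{A.6}
$$

These bounds prove (2), where each exponent is below $1/2$ because $1/2<\gamma<1$. Markov's inequality gives the representation in (3). The classical CLT for the $\xi_i^\star$ and Slutsky's lemma give the normal limit. ∎

## Appendix B: Proof of Theorem 3

We use the continuous mapping theorem and two further standard results.

- **Doob's inequality** (Hall and Heyde, 1980). Square-integrable martingale differences $D_i$ in a Euclidean space satisfy $\mathbb E\max_{k\le n}\|\sum_{i\le k}D_i\|^2\le4\sum_{i\le n}\mathbb E\|D_i\|^2$.
- **Donsker's theorem** (Billingsley, 1999). Centered i.i.d. vectors $D_i\in\mathbb R^d$ with finite covariance $\Omega$ satisfy $n^{-1/2}\sum_{i\le nt}D_i\Rightarrow\Omega^{1/2}\mathbb W_d(t)$ in $D[0,1]^d$.

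### B.1 The Functional Limit

Let $N_k=\sum_{i\le k}\nu_i$. For $k\le n$, summation by parts gives the deterministic bound
$$
\sum_{i=1}^k(1-\theta)^{k-i}\nu_i=N_k-\theta\sum_{i=1}^{k-1}(1-\theta)^{k-1-i}N_i\le2\max_{j\le n}|N_j| . \tag{B.1}
$$
By conditioning and (A.3), $\mathbb E\nu_i^2\le4G^2w_i^2\,\mathbb E\|\Delta_{i-1}\|^2\le Ci^\gamma$. Take the maximum in (A.2) and apply Doob's inequality to $N$:
$$
\mathbb E\max_{k\le n}\|U_k\|^2\le\frac K\theta+4\Big(\sum_{i=1}^n\mathbb E\nu_i^2\Big)^{1/2}\le Cn^{(1+\gamma)/2}. \tag{B.2}
$$

Now take the maximum in (A.4). Use (B.2) for the first term, Doob's inequality and (A.5) for the second, and (A.6) for the third. Both $\gamma/2$ and $1/2-\gamma/4$ are smaller than $(1+\gamma)/4$, so (4) follows. Finally, with $R_0=0$,
$$
Z_n(t)=-H^{-1}n^{-1/2}\sum_{i\le nt}\xi_i^\star+n^{-1/2}H^{-1}R_{\lfloor nt\rfloor},
$$
and Donsker's theorem gives (5).

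### B.2 Self-Normalization

Let $\tau_0=\min(\tau,1-\tau)$. Conditional unbiasedness, Jensen's inequality, and $f\le L$ give
$$
\Omega_\varepsilon\succeq\mathbb E\{g_{\beta^\star}(\mathcal O)g_{\beta^\star}(\mathcal O)^\top\}\succeq\tau_0^2\,\mathbb E(XX^\top)\succeq\tau_0^2L^{-1}H\succ0 .
$$
Hence $A=-H^{-1}\Omega_\varepsilon^{1/2}$ is invertible.

Put $Z_n^\circ(t)=Z_n(t)-n^{-1}\lfloor nt\rfloor Z_n(1)$. Then $\widehat V_n=\int_0^1Z_n^\circ(t)Z_n^\circ(t)^\top dt$. Since $n^{-1}\lfloor nt\rfloor\to t$ uniformly, (5) and continuous mapping give
$$
\big(\sqrt n(\bar\beta_n-\beta^\star),\ \widehat V_n\big)\Rightarrow\big(A\mathbb W_d(1),\ AJ_dA^\top\big).
$$

A null vector of $J_d$ would be orthogonal to the whole continuous path $\mathbb B_d$. The $d$ vectors $\mathbb B_d(j/(d+1))$, $1\le j\le d$, have a joint density, so they span $\mathbb R^d$ almost surely. Thus $J_d$ is almost surely invertible, and $\widehat V_n$ is invertible with probability tending to one.

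Both pivots now converge by continuous mapping. The matrix $A$ cancels from the quadratic form. In the scalar ratio, $a^\top A\mathbb W_d$ is a positive multiple of a standard Brownian motion, and that multiple cancels.

Finally, $\mathbb W_k(1)$ is independent of $\mathbb B_k$. Conditioning on the bridge shows that $|\mathcal T|$ and $\mathcal Q$ have no atoms, which gives the coverage statements. ∎

## Appendix C: Proof of Corollary 1

The shifted step sizes satisfy (A.1), again with $w_0=0$. The pointwise bound on the inputs was needed only in Lemma 2 and in the estimate of $P_i$. Every other use of $G$ requires only a second moment, conditional on the past where appropriate.

In Lemma 2, keep the term $\|h_i\|^2$. This adds $T_k=\sum_{i\le k}(1-\theta)^{k-i}\|h_i\|^2$ to the right side of (A.2). Since $\mathbb ET_n\le G^2/\theta$, the bounds (A.3) and (A.5) still hold.

If $P_i\ne0$, then $\|\Delta_{i-1}\|>r_0/2$ or $\eta_i\|h_i\|>r_0/2$. Therefore
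$$
\|P_i\|\le4r_0^{-2}\|\Delta_{i-1}\|^2\|h_i\|+2r_0^{-1}\eta_i\|h_i\|^2 .
$$
Conditioning on $\mathcal F_{i-1}$ gives $\mathbb E\|P_i\|\le Ci^{-\gamma}$. So (A.6) and Theorems 1 and 2 hold.

For Theorem 3, let $\sigma^2=\mathbb E\|\xi_1^\star\|^2$. Use $\|h_i\|^2\le2\|\xi_i^\star\|^2+2\|h_i-\xi_i^\star\|^2$, and apply (B.1) to the sequence $\|\xi_i^\star\|^2-\sigma^2$. This yields
$$
\max_{k\le n}T_k\le\frac{2\sigma^2}\theta+4\max_{k\le n}\Big|\sum_{i\le k}(\|\xi_i^\star\|^2-\sigma^2)\Big|+2\sum_{i\le n}\|h_i-\xi_i^\star\|^2 .
$$
The first term is $O(n^\gamma)$. The second is $o(n)$ almost surely, by the strong law of large numbers for integrable i.i.d. variables. The third is $O_p(n^{1-\gamma/2})$ by (A.5). Together with the argument for (B.2), this gives $\max_{k\le n}\|U_k\|=o_p(\sqrt n)$. Then (A.4) gives $\max_{k\le n}\|R_k\|=o_p(\sqrt n)$, and the rest of Appendix B applies unchanged. ∎
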